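# BARRIER FUNCTIONS THAT ARE LOGARITHMIC ALONG EVERY LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The majorize-minimize line search of Chouzenoux, Moussaoui and Idier applies to barriers whose restriction to each line is a finite positive combination of logarithm, entropy and power terms. We determine all such functions, without assuming regularity or a bound on the number of terms. A convex set has a barrier of this kind if and only if it is rigidly convex, that is, an affine section of a hyperbolicity cone. We then replace the finite sum of logarithms by a positive mixture of bounded mass. The resulting barriers still obey a law of inertia and the long-step Hessian estimate of hyperbolic programming, but the algebraic obstruction disappears: a bounded convex set with $C^\infty$ boundary has a self-concordant barrier of this kind if and only if its boundary has positive curvature. Unless the set is rigidly convex, such a barrier is not a limit of weighted hyperbolic barriers of bounded degree. Finally, mixtures of inverse functions cover every bounded convex set in the plane. The construction for smooth sets comes with no useful bound on the barrier parameter or on the cost of evaluation.

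**Key words.** barrier function, line search, majorize-minimize, hyperbolic polynomial, self-concordance

**AMS subject classifications.** 90C25, 90C51, 52A20, 32A07

## 1. Introduction.

Interior point methods minimize criteria of the form
$$F(x)=P(x)+\mu B(x),\qquad \mu>0, \tag{1.1}$$
where $B$ is a barrier for an open convex set $\mathcal C\subset\mathbb R^n$, typically $\mathcal C=\{x\mid c_i(x)>0,\ i=1,\dots,m\}$. Each iteration requires a search along a line $x+\alpha d$. The singularity of $B$ makes polynomial models unsuitable for this search [16].

Chouzenoux, Moussaoui and Idier [2] obtain a closed-form stepsize by minimizing a majorant made of a quadratic and one logarithm. Their construction assumes that
$$B(x+\alpha d)=\sum_t \kappa_t\,\psi_t(a_t+\alpha\delta_t),\qquad \psi_t(u)\in\{-\log u,\ u\log u,\ -u^r\}, \tag{1.2}$$
with $\kappa_t>0$ and $0<r<1$. They check (1.2) for linear, quadratic, semidefinite and second order cone constraints. They leave aside general nonlinear constraints and other kernels such as $1/u$.

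Hypothesis (1.2) concerns one line at a time, and nothing in it relates the terms found on different lines. We show that it nevertheless determines the global form of $B$. The logarithms assemble into logarithms of hyperbolic polynomials, and the other terms have globally affine arguments (Theorem 3.1). Hence (1.2) can only hold for a barrier when $\mathcal C$ is rigidly convex, which is a severe algebraic restriction.

The majorant of [2] does not need the sum to be finite. If the sum of logarithms is replaced by an integral of bounded mass, the answer changes completely. Every bounded set with $C^\infty$ boundary of positive curvature then has a self-concordant barrier of the required form, and no other bounded set with $C^\infty$ boundary has one (Theorem 5.1). In particular, for smooth strongly concave constraints, a bounded correction turns $-\sum_i\log c_i$ into such a barrier. These barriers keep the law of inertia and the long-step Hessian estimate of $-\log\det$ (Theorem 4.1 and Property 4.1), although no polynomial lies behind them.

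The definitions and the earlier work are presented in §2. Finite sums are classified in §3. The general properties of mixtures are derived in §4, and §5 decides their existence on smooth sets. §6 treats the kernel $1/u$ in the plane and compares the three classes on examples.

## 2. Barriers with structured restrictions.

### 2.1. Problem statement.

Throughout, $n\ge2$ and $\mathcal C\subset\mathbb R^n$ is nonempty, open and convex. For $x\in\mathcal C$ and $d\in\mathbb R^n$, the function $b(\alpha)=B(x+\alpha d)$ is defined on an interval $I=(\underline\alpha,\bar\alpha)$. We set
$$\Lambda=[-1/\bar\alpha,\,-1/\underline\alpha]=\{\lambda\mid 1+\alpha\lambda>0\text{ for all }\alpha\in I\}.$$
A *barrier* is a convex function that tends to $+\infty$ at every point of $\partial\mathcal C$. It is *self-concordant* with parameter $\nu$ if it is $C^3$ and all its restrictions satisfy $|b'''|\le2(b'')^{3/2}$ and $(b')^2\le\nu b''$. In that case $b''(\alpha)\ge(\bar\alpha-\alpha)^{-2}$ [17].

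DEFINITION 2.1. *A function $B:\mathcal C\to\mathbb R$ is of* finite type *if every restriction $b$ is an affine function plus a finite sum (1.2) whose arguments are positive on $I$. The number of terms, the weights and the exponents may depend on the line.*

DEFINITION 2.2. *A function $B:\mathcal C\to\mathbb R$ is* logarithmic along lines, *with degree $\nu<\infty$, if for every $(x,d)$ there is a positive measure $\sigma_{x,d}$ of mass $\nu$ on $\Lambda$ such that*
$$B(x+\alpha d)=B(x)-\int\log(1+\alpha\lambda)\,d\sigma_{x,d}(\lambda),\qquad\alpha\in I. \tag{2.1}$$

The measure is unique, because (2.1) determines its moments. Mass can be added freely at $\lambda=0$, so the definition only asks that the masses be bounded. A sum of such functions is again of this form on the intersection of their domains.

### 2.2. Hyperbolic barriers.

We call $p$ a *real zero polynomial on $\mathcal C$* if it is positive on $\mathcal C$ and has only real roots on each line meeting $\mathcal C$. By Gårding's theorem [6], it suffices to check the roots on the lines through one point of $\mathcal C$. The set $\mathcal C$ is *rigidly convex* [11] if it is a connected component of $\{p>0\}$ for such a polynomial. Then $-\log p$ satisfies both definitions.

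Güler [9] proved that these barriers are self-concordant and satisfy the long-step Hessian estimate of Nesterov and Todd [18]. The underlying property, called negative curvature, is used for superlinear convergence in [19] and for primal-dual complexity bounds in [3]. Netzer and Sanyal [20] showed that smooth hyperbolicity cones are strictly curved. He, Saunderson and Fawzi [10] used operator convexity along lines as a sufficient condition in the construction of self-concordant barriers.

These works derive properties along lines from a known global formula. We go in the other direction. In this respect §3 is related to the converse of Abel's theorem [8] and to results on functions that are rational along curves [14].

### 2.3. Holomorphic extension.

The following lemma links the different lines.

LEMMA 2.1. *Let $\mathcal O\subset\mathbb R^q\times\mathbb R^q$ be open, and let $\Omega\subset\mathbb C$ be a domain containing $i$ and an open real interval $J$. Let $\Phi(x,d,z)$ be locally bounded on $\mathcal O\times\Omega$ and holomorphic in $z$. Suppose that $\Phi(x,d,z)=f(x+zd)$ for $z\in J$, with $f$ continuous. Then $\Phi(x,d,i)$ is a holomorphic function of $x+id$.*

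*Proof.* By Vitali's theorem, $\Phi$ is continuous. For a test function $\varphi$ on $\mathcal O$, the integral
$$\int\Phi(x,d,z)\,(\partial_{d_j}\varphi-z\,\partial_{x_j}\varphi)$$
is holomorphic in $z$ and vanishes on $J$. Hence it vanishes at $z=i$. These are the Cauchy–Riemann equations in the sense of distributions. □

LEMMA 2.2. *A function that is of finite type, or logarithmic along lines, is real analytic.*

*Proof.* In both cases $b''$ is a positive mixture of functions $(1+\lambda\alpha)^{r-2}$ with $\lambda\in\Lambda$ and $0\le r\le1$. Thus $B$ is convex and continuous. If $x\pm4d\in\mathcal C$, then $|\lambda|\le1/4$, so $b$ extends to $|z|<2$ with $|b''(z)|\le4b''(0)$. Moreover $b''\ge b''(0)/2$ on $[-1,1]$, so that
$$b''(0)\le2\big(b(1)+b(-1)-2b(0)\big),\qquad |b'(0)|\le\max_\pm|b(\pm1)-b(0)|.$$
Lemma 2.1 therefore applies to $\Phi(x,d,z)=b(z)$. □

## 3. Barriers of finite type.

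A function $B$ is of finite type exactly when, for each $(x,d)$,
$$b''(\alpha)=\sum_{t=1}^T w_t(1+\lambda_t\alpha)^{r_t-2},\qquad w_t>0,\quad\lambda_t\in\Lambda\setminus\{0\},\quad0\le r_t\le1. \tag{3.1}$$
Here $r_t=0$ is a logarithm and $r_t=1$ is an entropy term. The germs $(1+\lambda\alpha)^{r-2}$ are linearly independent, even for complex $\lambda\ne0$, as their singularities show. So (3.1) is unique once the pairs $(\lambda_t,r_t)$ are distinct and in lexicographic order.

### 3.1. Dependence on the line.

LEMMA 3.1. *Let $B$ be of finite type. On some product of open balls in $\mathcal C\times\mathbb R^n$, the number $T$ is constant, the parameters in (3.1) are analytic in $(x,d)$, and each relation $\lambda_t=\lambda_{t'}$, $r_t=0$, $r_t=1$ holds everywhere or nowhere.*

*Proof.* Fix $T$. The ordered parameter lists with $w_t>0$, $\lambda_t\ne0$ and $0\le r_t\le1$ form a semialgebraic set. The Taylor coefficients of (3.1) are polynomials in the parameters and determine them. By Hilbert's basis theorem, finitely many coefficients already determine them. The parameters are thus a semialgebraic function of these coefficients.

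Partition the domain of this function into finitely many analytic manifolds on which it is analytic and the listed relations are constant [1]. Write each manifold as a countable union of compact sets. Each compact set gives a compact set of parameters. The pairs $(x,d)$ whose parameters lie in it form a closed subset of $\mathcal C\times\mathbb R^n$, since all Taylor coefficients of $b''$ are continuous in $(x,d)$ by Lemma 2.2.

As $T$ varies, these countably many closed sets cover $\mathcal C\times\mathbb R^n$. By Baire's theorem, one of them contains a product of balls. There the parameters are compositions of analytic maps. □

LEMMA 3.2. *On this product of balls,*
$$B(x+\alpha d)=A(x,d,\alpha)+\sum_iL_i(x+\alpha d)\log(1+\lambda_i\alpha)-\sum_k\ell_k(x+\alpha d)^{r_k}. \tag{3.2}$$
*Here $A$ is affine in $\alpha$, and the $\lambda_i(x,d)$ are analytic, distinct and nonzero. The $L_i$ are fixed nonzero affine functions, the $\ell_k$ are fixed nonconstant affine functions with $\ell_k(x)>0$, and the $r_k\in(0,1)$ are constants.*

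*Proof.* Integrate (3.1) twice, and group the logarithm and entropy terms with the same $\lambda$. This gives
$$b=A+\sum_iL_i\log(1+\lambda_i\alpha)-\sum_k\kappa_k(1+\lambda_k'\alpha)^{r_k},$$
where $A$ and $L_i\neq0$ are affine in $\alpha$, and all coefficients are analytic in $(x,d)$.

Each operator $X=\partial_{d_j}-\alpha\,\partial_{x_j}$ annihilates $b$. The functions
$$1,\qquad\log(1+\lambda_i\alpha),\qquad(1+\lambda'_k\alpha)^{r_k},\qquad(1+\lambda'_k\alpha)^{r_k}\log(1+\lambda'_k\alpha)$$
are linearly independent over $\mathbb C(\alpha)$. Indeed, a loop around a branch point adds $2\pi i$ to the corresponding logarithm, and multiplies the corresponding powers by distinct factors $e^{2\pi ir_k}\ne1$. Expanding $Xb=0$ therefore gives
$$XL_i=0,\qquad Xr_k=0,\qquad X\big[\kappa_k(1+\lambda'_k\alpha)^{r_k}\big]=0.$$
So $r_k$ is constant, and every $X$ annihilates $\kappa_k^{1/r_k}(1+\lambda_k'\alpha)$.

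Finally, suppose that every $X$ annihilates $u(x,d)+\alpha v(x,d)$. Then $\nabla_du=0$, $\nabla_xv=0$ and $\nabla_xu=\nabla_dv$. This common gradient is constant, so $u+\alpha v$ is a fixed affine function of $x+\alpha d$. □

### 3.2. Classification.

THEOREM 3.1. *A function $B:\mathcal C\to\mathbb R$ is of finite type if and only if it is a finite sum*
$$B=A-\sum_j\kappa_j\log p_j+\sum_l\kappa_l'\,\ell'_l\log\ell'_l-\sum_k\ell_k^{\,r_k}, \tag{3.3}$$
*where $A$ is affine, $\kappa_j,\kappa'_l>0$, $0<r_k<1$, the $\ell_k,\ell'_l$ are affine and positive on $\mathcal C$, and the $p_j$ are real zero polynomials on $\mathcal C$. Consequently, $\mathcal C$ has a barrier of finite type if and only if it is rigidly convex.*

*Proof.* A function (3.3) is clearly of finite type. For the converse, place the origin at a point $x$ where Lemma 3.2 holds, and let $d$ range over the corresponding ball.

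*1) The $\lambda_i$ are algebraic.* Write $L_i(x)=\beta_i+v_i^Tx$. Let $g_s$ be the homogeneous part of degree $s$ of the Taylor series of $B+\sum_k\ell_k^{r_k}$ at $0$. By (3.2), for $s\ge2$,
$$q_s:=(-1)^ss(s-1)\,g_s(d)=\sum_i\Big(s\,\frac{v_i^Td}{\lambda_i}-(s-1)\beta_i\Big)\lambda_i^s. \tag{3.4}$$
Work in the field of quotients of analytic functions of $d$. Each bracket is a nonzero polynomial in $s$. So $(q_s)$ is a linear recurrent sequence whose minimal polynomial has exactly the roots $\lambda_i$. Since $q_s\in\mathbb R[d]$, this minimal polynomial has coefficients in $\mathbb R(d)$. Thus the $\lambda_i$ generate a Galois extension of $\mathbb R(d)$.

The representation (3.4) by exponential polynomials is unique. Hence, if an automorphism sends $\lambda_i$ to $\lambda_{i'}$, then $L_i=L_{i'}$.

The shifts of $(q_s)$ generate an $\mathbb R[d]$-module. Taking initial terms embeds it in a free module of finite rank, so it is finitely generated. Hence $(q_s)$ satisfies a monic recurrence over $\mathbb R[d]$, and the $\lambda_i$ are integral over $\mathbb R[d]$.

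For each Galois orbit $O$, the product $\prod_{i\in O}(z+\lambda_i)$ is therefore an irreducible element of $\mathbb R[z,d]$. It is homogeneous, because $\lambda_i(\tau d)=\tau\lambda_i(d)$ for $\tau$ near $1$. Let $p_O(d)$ be its value at $z=1$, and let $L_O$ be the common value of the $L_i$ on $O$. Comparing Taylor series gives, near $0$,
$$B=A+\sum_OL_O\log p_O-\sum_k\ell_k^{\,r_k},\qquad A\text{ affine}. \tag{3.5}$$

*2) The roots are real.* For any $d\in\mathbb R^n$, factor $p_O(\alpha d)=\prod(1+\lambda\alpha)$ over $\mathbb C$. For $d$ outside a proper algebraic set, the numbers $\lambda$ from all orbits are distinct and nonzero, no $L_O$ vanishes identically on $\mathbb Rd$, and no $\ell_k$ is constant on it.

Compare the second derivative of (3.5) on such a line with (3.1). By uniqueness, each $\ell_k(\alpha d)$ is positive on $I$, each $\lambda$ is real and belongs to $\Lambda$, and
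$$L_O(\alpha d)=-\kappa+\kappa'(1+\lambda\alpha)\quad\text{with }\kappa,\kappa'\ge0. \tag{3.6}$$
By continuity, the $\lambda$ are real for every $d$, and $\lambda\ge-1$ when $d\in\mathcal C$. Since $\mathcal C$ is open, homogeneity gives $\lambda>-1$ there. So $p_O$ is a real zero polynomial on $\mathcal C$. Likewise $\ell_k>0$ on $\mathcal C$. By analyticity, (3.5) holds on all of $\mathcal C$.

*3) The coefficients.* Let $v=\nabla L_O$. If $v=0$, then (3.6) shows that $L_O$ is a negative constant.

If $v\ne0$, then (3.6) gives $\lambda\,v^Td\ge0$ for every $\lambda$ of the orbit. The sum of these $\lambda$ is a linear form in $d$, so it is a multiple of $v^Td$. As they all have the same sign, $|\lambda|\le c|v^Td|$ for a constant $c$. Their elementary symmetric function of order $s$ is then a form of degree $s$ bounded by a multiple of $|v^Td|^s$, hence a multiple of $(v^Td)^s$.

So $p_O$ is a real-rooted polynomial in $v^Tx$. Being irreducible, it is affine, and (3.6) reads $L_O=-\kappa+\kappa'p_O$. This proves (3.3).

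In (3.3), only the terms $-\kappa_j\log p_j$ can be unbounded near a boundary point. So $B$ is a barrier exactly when $\prod_jp_j$ vanishes on $\partial\mathcal C$. This gives the last assertion. □

## 4. Analysis of logarithmic mixtures.

In this section $\mathcal C$ is bounded and $B$ is logarithmic along lines with degree $\nu$. Define
$$K=\{\tau(1,x)\mid\tau>0,\ x\in\mathcal C\},\qquad H\big(\tau(1,x)\big)=B(x)-\nu\log\tau.$$
Given $E=\tau(1,x)\in K$ and $Y\in\mathbb R^{n+1}$, write $Y=\beta E+\tau(0,d)$, and let $\sigma_{E,Y}$ be the translate of $\sigma_{x,d}$ by $\beta$. Whenever $Y+tE\in K$, we have $t+\lambda>0$ on its support and
$$H(Y+tE)=H(E)-\int\log(t+\lambda)\,d\sigma_{E,Y}(\lambda). \tag{4.1}$$
This measure plays the role of the eigenvalue distribution of $Y$ relative to $E$. Its image under $\lambda\mapsto s\lambda+t$ is $\sigma_{E,sY+tE}$, and $\sigma_{\tau E,Y}=\sigma_{E,Y/\tau}$. The supports are locally uniformly bounded and (4.1) determines the measure, so $\sigma_{E,Y}$ is weakly continuous in $(E,Y)$.

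### 4.1. Law of inertia.

On the tube $\mathcal T=\mathbb R^{n+1}+iK$, set
$$\widehat H(Y+iE)=H(E)-\int\log(i+\lambda)\,d\sigma_{E,Y}(\lambda). \tag{4.2}$$
This function is holomorphic. Indeed, locally in $(Y,E)$, Lemma 2.1 applies to (4.1) with $\Omega=\mathbb C\setminus(-\infty,t_0]$ and $J=(t_0,\infty)$ for large $t_0$. By the scaling rules above, (4.1) also holds for $\widehat H$ when $\operatorname{Im}t>0$.

THEOREM 4.1. *The numbers*
$$N(Y)=\sigma_{E,Y}\big((-\infty,0)\big),\qquad Z(Y)=\sigma_{E,Y}(\{0\})$$
*do not depend on $E\in K$. Moreover, $N$ vanishes on $\overline K$, the function $N+Z$ is upper semicontinuous, and*
$$N(Y+W)\le N(Y)\qquad\text{for all }Y\in\mathbb R^{n+1},\ W\in\overline K. \tag{4.3}$$

*Proof.* Let $N_E(Y)$ and $\overline N_E(Y)$ be the masses of $(-\infty,0)$ and $(-\infty,0]$ under $\sigma_{E,Y}$. By weak continuity, $N_E$ is lower semicontinuous and $\overline N_E$ is upper semicontinuous. They differ at only countably many points of each line parallel to $E$, so they agree almost everywhere.

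For a test function $\varphi$, let
$$h(E)=-\int\operatorname{Im}\widehat H(Y+iE)\,\varphi(Y)\,dY.$$
We have $|\operatorname{Im}\widehat H|\le\pi\nu$ and $\nabla^2_E\widehat H=-\nabla_Y^2\widehat H$. Integration by parts shows that the Hessian of $h$ is bounded on the convex set $K$. Hence $h$ has a limit at $0$.

By dominated convergence, $h(\varepsilon E)\to\pi\int N_E\,\varphi$ as $\varepsilon\downarrow0$. Therefore $N_{E'}=\overline N_E$ almost everywhere, for all $E,E'\in K$. Semicontinuity gives $N_{E'}\le\overline N_E$ everywhere. For $t>0$ it follows that
$$N_{E'}(Y+tE)\le\overline N_E(Y+tE)\le N_E(Y).$$
Letting $t\downarrow0$ gives $N_{E'}\le N_E$, and equality holds by symmetry. Then $Z(Y)=\nu-N(Y)-N(-Y)$ is also independent of $E$.

For $W\in K$, inequality (4.3) follows by choosing $E=W$. Lower semicontinuity extends both (4.3) and the vanishing of $N$ from $K$ to $\overline K$. □

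For $t>0$ we have $N(E+tY)+N(E-tY)=\sigma_{E,Y}(|\lambda|>1/t)$. Fubini's theorem then yields
$$\nabla^2H(E)[Y,Y]=\int\lambda^2\,d\sigma_{E,Y}=2\int_{\mathbb R}\frac{N(E+tY)}{|t|^3}\,dt, \tag{4.4}$$
$$\operatorname{Re}\widehat H(Y+iE)=H(E)-\int_{\mathbb R}\frac{N(E+tY)}{|t|(1+t^2)}\,dt. \tag{4.5}$$
Similarly, $N(Y+tE)=\sigma_{E,Y}(\lambda<-t)$ gives
$$\operatorname{Im}\widehat H(Y+iE)=-\int_{\mathbb R}\frac{N(Y+tE)}{1+t^2}\,dt. \tag{4.6}$$

### 4.2. Majorants and Hessian bounds.

PROPERTY 4.1. *The function $H$ has negative curvature: $\nabla^2H(E+W)\preceq\nabla^2H(E)$ for $E\in K$ and $W\in\overline K$. For $d\neq0$ and $0\le\alpha<\bar\alpha$,*
$$\nabla^2B(x+\alpha d)\preceq(1-\alpha/\bar\alpha)^{-2}\,\nabla^2B(x), \tag{4.7}$$
$$b(\alpha)\le b(0)+\alpha b'(0)+\tfrac12m_b\alpha^2+\gamma_b\Big[\bar\alpha\log\frac{\bar\alpha}{\bar\alpha-\alpha}-\alpha\Big]. \tag{4.8}$$
*In (4.8) one may take $m_b=\int_{\lambda>0}\lambda^2d\sigma_{x,d}$ and $\gamma_b=\bar\alpha\int_{\lambda<0}\lambda^2d\sigma_{x,d}$, as in [2]. One may also take $m_b=0$ and $\gamma_b=\bar\alpha\,b''(0)$.*

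*Proof.* The first assertion follows from (4.3) and (4.4). It implies (4.7), because $(1,x+\alpha d)-(1-\alpha/\bar\alpha)(1,x)\in\overline K$ and $\nabla^2H$ is homogeneous of degree $-2$.

In $b''(\alpha)=\int\lambda^2(1+\alpha\lambda)^{-2}d\sigma_{x,d}$, bound $1+\alpha\lambda$ below by $1-\alpha/\bar\alpha$, or by $1$ when $\lambda>0$. Integrating twice gives (4.8). □

PROPERTY 4.2. *The function $B$ is a self-concordant barrier if and only if $Z(1,y)\ge1$ for all $y\in\partial\mathcal C$. Equivalently, both endpoints of $\Lambda$ are atoms of $\sigma_{x,d}$ of mass at least $1$ whenever $d\ne0$. The parameter is then at most $\nu$.*

*Proof.* The mass of $\sigma_{x,d}$ at $-1/\bar\alpha$ is $Z(1,x+\bar\alpha d)$. By dominated convergence, it is also the limit of $(\bar\alpha-\alpha)^2b''(\alpha)$ as $\alpha\uparrow\bar\alpha$. This proves necessity.

Conversely, let $\lambda_*=\max_\Lambda|\lambda|$. The atoms give $b''(0)\ge\lambda_*^2$, so
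$$|b'''(0)|\le2\lambda_*b''(0)\le2b''(0)^{3/2}.$$
The Cauchy–Schwarz inequality gives $b'(0)^2\le\nu b''(0)$. Finally, fix $x$ and take $d=y-x$ with $y\in\partial\mathcal C$. Then $\lambda_*$ is bounded uniformly in $y$, and
$$b(\alpha)\ge B(x)-\log(1-\alpha)-\nu\log(1+\lambda_*),\qquad0\le\alpha<1.$$
So $B$ is a barrier. □

The same computation shows that $H$ is then self-concordant. The results of [3] on barriers with negative curvature therefore apply to it.

REMARK 1. *Formula (2.1) gives more than (4.8). We have*
$$b(\alpha)-b(0)-\alpha b'(0)=\int\phi_\alpha(\lambda)\,\lambda^2d\sigma_{x,d},\qquad\phi_\alpha(\lambda)=\int_0^\alpha\frac{t\,dt}{1+t\lambda},$$
*and the odd derivatives of $\phi_\alpha$ are negative for $0<\alpha<\bar\alpha$. By the Gauss–Radau remainder formula [7], the rule for $\lambda^2d\sigma_{x,d}$ with the fixed node $-1/\bar\alpha$ and $k$ free nodes gives a majorant of $b$ on $[0,\bar\alpha)$. This majorant matches $2k+2$ derivatives at $0$, and it is computed from these derivatives and $\bar\alpha$ alone.*

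### 4.3. Behaviour at the boundary.

LEMMA 4.1. *Let $Q\in\partial K$, $V\in\mathbb R^{n+1}$ and $E\in K$. There exists $w\ge0$ such that $Z(V+tQ)\ge w$ for all $t\in\mathbb R$, and*
$$Z(Q)-w=\lim_{\varepsilon\downarrow0}\frac1{\log(1/\varepsilon)}\int_{\mathbb R}\frac{N(Q+\varepsilon E+tV)}{|t|(1+t^2)}\,dt. \tag{4.9}$$

*Proof.* Let $G$ be the derivative of $\widehat H$ in the direction $E$. By (4.3) and (4.6), $\operatorname{Im}G\ge0$ on $\mathcal T$. So for $\operatorname{Im}z>0$, the map $\zeta\mapsto G(V+zQ+\zeta E)$ is a Pick function. Its Nevanlinna representation [5] shows that
$$w(z)=\lim_{\varepsilon\downarrow0}\,-i\varepsilon\,G(V+zQ+i\varepsilon E)$$
exists, is real and nonnegative, and satisfies $\varepsilon\operatorname{Im}G(V+zQ+i\varepsilon E)\ge w(z)$ for all $\varepsilon>0$.

By the Schwarz–Pick lemma, $\varepsilon|G(V+zQ+i\varepsilon E)|\le|G(V+zQ+iE)|$ for $\varepsilon\le1$. Thus $w(z)$ is a locally bounded limit of holomorphic functions. Being holomorphic and real, it is a constant $w$. Letting $z\to t\in\mathbb R$ gives
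$$w\le\varepsilon\operatorname{Im}G(V+tQ+i\varepsilon E)=\int\frac{\varepsilon^2}{\varepsilon^2+\lambda^2}\,d\sigma_{E,V+tQ}.$$
The right-hand side tends to $Z(V+tQ)$ as $\varepsilon\downarrow0$.

The derivative of $\operatorname{Re}\widehat H(V+iQ+i\varepsilon E)$ with respect to $\varepsilon$ is $-(w+o(1))/\varepsilon$. So this function equals $(w+o(1))\log(1/\varepsilon)$. By (4.1), $H(Q+\varepsilon E)=(Z(Q)+o(1))\log(1/\varepsilon)$. Substituting both estimates in (4.5) proves (4.9). □

## 5. Existence results.

### 5.1. Construction of the barrier in the smooth case.

ASSUMPTION 5.1. *Positive curvature.* *The set $\mathcal C$ is bounded, its boundary is $C^\infty$, and the second fundamental form of the boundary is definite at every point.*

Suppose that Assumption 5.1 holds and that $0\in\mathcal C$. Let $g$ be the gauge of $\mathcal C$, and let
$$D=\{a\mid a^Tx\le1\text{ for all }x\in\mathcal C\}$$
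be its polar body. Then $D$ also has a smooth boundary of positive curvature. For $y\ne0$, the maximum of $a^Ty$ over $D$ equals $g(y)$ and is attained only at $a(y)=\nabla g(y)$. The map $a:\partial\mathcal C\to\partial D$ is a diffeomorphism [21, §2.5].

For a finite positive measure $\omega$ on $D$, define
$$U(x)=-\int\log(1-a^Tx)\,d\omega(a),\qquad V(y)=\omega\{a\mid a^Ty>1\}.$$
We use the elementary identity
$$-\log(1+\alpha\lambda)=\int_{\{t\,\mid\,1+t\lambda<0\}}\frac{\alpha\,dt}{|t|(t-\alpha)},\qquad1+\alpha\lambda>0. \tag{5.1}$$
Taking $\lambda=-a^Td/(1-a^Tx)$ and integrating in $a$ gives
$$U(x+\alpha d)-U(x)=\int_{\mathbb R}\frac{\alpha\,V(x+td)}{|t|(t-\alpha)}\,dt,\qquad\alpha\in I. \tag{5.2}$$

Property 4.2 requires a jump of $V$ at $\partial\mathcal C$, which a measure with a density cannot produce. We create the jump by radial differentiation, as in the solution of the wave equation by spherical means [12]. This destroys positivity, and two further terms will restore it.

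Let $\rho$ be a smooth function, positive inside $D$, that vanishes on $\partial D$ with nonzero gradient. Write $s=g(y)-1$.

LEMMA 5.1. *Let $d\omega=\theta\rho^\beta\,da$, where $\theta$ is smooth and positive on $D$ and $\beta\in\{0,\frac12\}$. Put $e=\frac{n+1}2+\beta$.*

*(i) The function $\widetilde V(y_0,y)=\omega\{a\mid a^Ty>y_0\}$ is homogeneous of degree $0$, and is smooth on the set $-g(-y)<y_0<g(y)$.*

*(ii) For small $s>0$, $V(y)=s^e\,w(\sqrt s,y)$, where $w$ is smooth near $\{0\}\times\partial\mathcal C$. Moreover $w(0,y)/\theta(a(y))$ is positive and independent of $\theta$.*

*Proof.* In (i), the hyperplane $a^Ty=y_0$ meets the interior of $D$, so it is transversal to $\partial D$. Near their intersection, $\rho$ and $a^Ty-y_0$ can be taken as two coordinates depending smoothly on the parameters. A partition of unity then reduces $\widetilde V$ to integrals over fixed domains, with integrands smooth in the parameters.

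For (ii), consider the function $a\mapsto g(y)-a^Ty$. Its restriction to $\partial D$ has a nondegenerate minimum, equal to $0$, at $a(y)$. Its gradient there is a positive multiple of $\nabla\rho$. The Morse lemma with parameters gives coordinates $(\tau,v)\in\mathbb R\times\mathbb R^{n-1}$, smooth in $y$, in which
$$D=\{\tau\ge0\},\qquad g(y)-a^Ty=\tau+|v|^2,\qquad d\omega=\tau^\beta j(\tau,v,y)\,d\tau\,dv.$$
Here $j$ is $\theta$ times a smooth positive factor. For small $r>0$, rescaling gives
$$r^{-2e}\,\omega\{a\mid g(y)-a^Ty<r^2\}=\int_{\tau>0,\ \tau+|v|^2<1}\tau^\beta j(r^2\tau,rv,y)\,d\tau\,dv.$$
The left-hand side does not depend on the chart. The right-hand side is the required function $w(r,y)$. □

Let $R=y^T\nabla$ be the radial derivative. Since $Rs=1+s$,
$$R\big[s^ew(\sqrt s,y)\big]=s^{e-1}\tilde w(\sqrt s,y),\qquad\tilde w\text{ smooth},\quad\tilde w(0,y)=e\,w(0,y). \tag{5.3}$$
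We choose three measures $\omega_j$ and three integers $k_j$.

- For $\omega_0$, choose $\beta$ so that $e$ is an integer, and put $k_0=e$. Choose $\theta$ so that $k_0!\,w(0,y)=1$ on $\partial\mathcal C$.
- For $\omega_1$, take the other value of $\beta$ and $\theta=1$, and put $k_1=e-\frac12$.
- Let $\omega_2$ be the Lebesgue measure on $D$, and put $k_2=0$.

Let $U_j,V_j$ be the corresponding functions. Set $B_j=R^{k_j}U_j$ on $\mathcal C$ and $N_j=R^{k_j}V_j$ off $\partial\mathcal C$. By (5.3), for small $s>0$,
$$N_0=w_0(\sqrt s,y),\qquad N_1=\sqrt s\;w_1(\sqrt s,y), \tag{5.4}$$
where $w_0,w_1$ are smooth, with $w_0(0,y)=1$ and $w_1(0,y)>0$ on $\partial\mathcal C$.

LEMMA 5.2. *Each $N_j$ is bounded, and (5.2) holds with $(B_j,N_j)$ in place of $(U,V)$.*

*Proof.* For $l\le k_j$, the function $R^lV_j$ is bounded near $\partial\mathcal C$ by (5.3), and it is continuous across $\partial\mathcal C$ when $l<k_j$. It is bounded on every region $s\ge s_1>0$ by Lemma 5.1(i), applied on the compact set $[0,(1+s_1)^{-1}]\times\partial\mathcal C$.

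Replace $(x,d)$ by $(\exp(\tau)x,\exp(\tau)d)$ in (5.2). For small $\tau$, the integrand vanishes on a fixed neighbourhood of $t=0$ and $t=\alpha$. The kernel is $O(t^{-2})$, and the line meets $\partial\mathcal C$ at only two points. Dominated convergence therefore allows $k_j$ differentiations at $\tau=0$. □

LEMMA 5.3. *There exist $M_1,M_2>0$ such that $N_*=N_0+M_1N_1+M_2N_2$ satisfies*
$$(y-x)^T\nabla N_*(y)\ge0\qquad\text{for all }x\in\overline{\mathcal C},\ y\notin\overline{\mathcal C}.$$

*Proof.* Write $L=(y-x)^T\nabla_y$ and $\hat y=y/g(y)$. All constants below are independent of $x$ and $y$.

*1) Near the boundary.* Positive curvature gives $1-a(y)^Tx\ge c|x-\hat y|^2$ for some $c>0$. Hence
$$Ls=s+1-a(y)^Tx\ge s+c|x-\hat y|^2.$$
Put $\Delta=Ls/\sqrt s>0$. Since $|y-x|\le|x-\hat y|+s|\hat y|$, we obtain for $s\le1$
$$|y-x|=O(\Delta),\qquad L\sqrt s=\Delta/2.$$
Thus the growth of $\sqrt s$ controls every tangential derivative, even on lines that almost touch the boundary. By (5.4),
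$$LN_0=O(\Delta),\qquad LN_1=\big(\tfrac12w_1(0,\hat y)+O(\sqrt s)\big)\Delta.$$
We can therefore choose $s_1>0$, and then $M_1$, so that $L(N_0+M_1N_1)\ge0$ for $0<s\le s_1$.

*2) Away from the boundary.* Let $\widetilde N_j=(y^T\nabla_y)^{k_j}\widetilde V_j$. Euler's identity gives
$$g(y)\,LN_j(y)=-\big(\partial_{y_0}+x^T\nabla_y\big)\widetilde N_j\,(y_0,\hat y),\qquad y_0=1/g(y).$$
By Lemma 5.1(i), the right-hand side is continuous in $(y_0,\hat y,x)$ on the compact set $[0,(1+s_1)^{-1}]\times\partial\mathcal C\times\overline{\mathcal C}$. For $j=2$ and $0\le y_0<1$, it equals
$$\frac1{|\hat y|}\int_{D\cap\{a^T\hat y=y_0\}}(1-a^Tx)\,dS(a).$$
This is positive, because $1-a^Tx>0$ in the interior of $D$. So $LN_2>0$ for all $s>0$, and a large $M_2$ gives $LN_*\ge0$ for $s\ge s_1$. □

### 5.2. Smooth feasible sets.

THEOREM 5.1. *Let $\mathcal C$ be bounded with $C^\infty$ boundary. Then $\mathcal C$ has a self-concordant barrier that is logarithmic along lines if and only if Assumption 5.1 holds. In that case, the barrier can be chosen so that $B+\log\operatorname{dist}(\cdot,\partial\mathcal C)$ is bounded.*

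*Proof.* *1) Sufficiency.* Take
$$B=B_0+M_1B_1+M_2B_2.$$
By Lemma 5.2, the pair $(B,N_*)$ satisfies (5.2). Fix $x\in\mathcal C$ and $d\ne0$. The function $t\mapsto N_*(x+td)$ is bounded and vanishes on $I$. It jumps to $1$ at both ends of $I$ by (5.4), and it is nondecreasing in $|t|$ on each side by Lemma 5.3.

Hence there is a positive measure $\sigma$ on $\Lambda$ with
$$N_*(x+td)=\sigma\{\lambda\mid1+t\lambda<0\}\quad\text{for almost every }t.$$
Its mass is at most $2\sup N_*$, and it has unit atoms at both endpoints of $\Lambda$. Now (5.1) turns (5.2) into (2.1), and Property 4.2 shows that $B$ is a self-concordant barrier.

For $y\in\partial\mathcal C$ and $0\le\alpha<1$, apply (5.2) with $x=0$ and $d=y$. Uniformly in $y$ and $\alpha$,
$$B(\alpha y)+\log(1-\alpha)=\int_1^\infty\frac{\alpha\,(N_*(ty)-1)}{t(t-\alpha)}\,dt+O(1).$$
The integral is bounded, because $N_*(ty)-1=O(\min\{1,\sqrt{t-1}\})$. Since $1-g$ is comparable to the distance to $\partial\mathcal C$, the last assertion follows.

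*2) Necessity.* Let $B$ be a self-concordant barrier that is logarithmic along lines. Suppose that the second fundamental form vanishes at $y\in\partial\mathcal C$ in a tangent direction $v\ne0$. If $y+\mathbb Rv$ meets $\overline{\mathcal C}$ in a segment, move $y$ to its endpoint, where the form still vanishes in the direction $v$. We may thus assume that $y+tv\notin\overline{\mathcal C}$ for $t>0$.

Apply Lemma 4.1 with $Q=(1,y)$, $V=(0,v)$ and $E=(1,x)$, where $x\in\mathcal C$. Put $\chi=Z(Q)-w$ and fix $\eta>0$. For $t\ne0$ we have $Z(Q+tV)=Z(V+Q/t)\ge w$. Since $N+Z$ is upper semicontinuous and $N(Q)=0$, there is $t_1>0$ such that
$$N(Q+\varepsilon E+tV)\le N(Q+tV)\le\chi+\eta,\qquad0<|t|<t_1,\quad\varepsilon>0. \tag{5.5}$$
For $t>0$, the open segment from $x$ to $y+tv$ crosses $\partial\mathcal C$. So $N(Q+tV)\ge1$ by Property 4.2. As $\eta$ is arbitrary, $\chi\ge1$.

Let $c$ be a smooth defining function of $\mathcal C$, positive inside. Since the curvature vanishes in the direction $v$,
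$$c\big(y+\varepsilon(x-y)+tv\big)=c_1\varepsilon+O(\varepsilon^2+\varepsilon|t|+|t|^3),\qquad c_1>0.$$
Hence there is $c_2>0$ such that $N(Q+\varepsilon E+tV)=0$ for small $\varepsilon$ and $|t|\le c_2\varepsilon^{1/3}$. Inserting this and (5.5) in (4.9) gives $\chi\le\frac23(\chi+\eta)$. For small $\eta$, this contradicts $\chi\ge1$. □

COROLLARY 5.1. *Let $\mathcal C=\{x\mid c_i(x)>0,\ i=1,\dots,m\}$ be nonempty and bounded. Suppose that each $c_i$ is affine, or concave quadratic, or $C^\infty$ and strongly concave on $\mathbb R^n$. Then there is a bounded function $S$ on $\mathcal C$ such that $S-\sum_i\log c_i$ is a self-concordant barrier that is logarithmic along lines.*

*Proof.* In the first two cases, $c_i$ is a real zero polynomial on $\mathcal C$, and we keep $-\log c_i$. In the third case, $\{c_i>0\}$ satisfies Assumption 5.1, and $c_i$ is comparable there to the distance to the boundary. We then use the barrier of Theorem 5.1. Add these barriers and apply Property 4.2. □

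### 5.3. Rigidity results.

The barriers of Theorem 5.1 cannot be reached by averaging hyperbolic barriers and passing to a limit.

THEOREM 5.2. *Let $\mathcal C$ be bounded. Let $B_k=a_k-\sum_j\kappa_{kj}\log p_{kj}$, where $a_k\in\mathbb R$, $\kappa_{kj}>0$, the $p_{kj}$ are finitely many real zero polynomials on $\mathcal C$, and $\sum_j\kappa_{kj}\deg p_{kj}\le\nu$. If $B_k$ converges pointwise to a self-concordant barrier $B$, then $\mathcal C$ is rigidly convex.*

*Proof.* We use two facts about a plurisubharmonic function $u\not\equiv-\infty$ [4, Ch. III].

- Its Lelong number at a point equals that of its restriction to a complex line through the point, except for a pluripolar set of directions.
- The points where its Lelong number is at least $1$ form an analytic set (Siu's theorem [22]).

The measures (2.1) of the $B_k$ converge weakly, by compactness and uniqueness. So $B$ is logarithmic along lines, and $\widehat H_k\to\widehat H$ locally boundedly on $\mathcal T$. Let $\tilde p_{kj}$ be the homogenization of $p_{kj}$. On $\mathcal T$, the function $-\operatorname{Re}\widehat H_k$ coincides with
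$$u_k(z)=-a_k+\sum_j\kappa_{kj}\log|\tilde p_{kj}(z)|+\Big(\nu-\sum_j\kappa_{kj}\deg p_{kj}\Big)\log|z_0|.$$
These functions are plurisubharmonic on $\mathbb C^{n+1}$ and satisfy $u_k(\zeta z)=u_k(z)+\nu\log|\zeta|$. They are uniformly bounded on a ball and have a common logarithmic growth rate, so they are locally uniformly bounded above. A subsequence therefore converges in $L^1_{\rm loc}$ to a plurisubharmonic function $u$. It has the same homogeneity and equals $-\operatorname{Re}\widehat H$ on $\mathcal T$.

Let $Q\in\partial K$ and $E\in K$. The identity
$$u(Q+\zeta E)=-H(E)+\int\log|\zeta+\lambda|\,d\sigma_{E,Q}(\lambda)$$
holds for nonreal $\zeta$. Both sides are subharmonic, so it holds for all $\zeta$. The Lelong number of this restriction at $0$ is $Z(Q)\ge1$. An open subset of $\mathbb R^{n+1}$ is not pluripolar, so the Lelong number of $u$ at $Q$ is at least $1$.

The points with this property form an analytic cone, which is algebraic by Chow's theorem. This cone contains $\partial K$, and it misses $\mathcal T$, where $u$ is smooth. Its components of codimension at least two meet the real hypersurface $\partial K$ in a nowhere dense set. So its hypersurface part $\{p=0\}$, with $p$ homogeneous, contains $\partial K$.

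Since $iK\subset\mathcal T$, the polynomial $p$ has no zero in $K$. Normalize $p(E_0)=1$ at some $E_0\in K$. For real $Y$, the polynomial $\zeta\mapsto p(Y+\zeta E_0)$ is monic, and it has only real roots because $p$ has no zero in $\pm\mathcal T$. Thus $p(1,\cdot)$ is a real zero polynomial on $\mathcal C$ that vanishes on $\partial\mathcal C$. □

On a polytope, the classical barrier is the smallest member of the class.

THEOREM 5.3. *Let $\mathcal C$ be a bounded open polytope with $m$ facets, given by affine inequalities $c_i>0$. Let $B$ be a self-concordant barrier that is logarithmic along lines with degree $\nu$. Then $\nu\ge m$, and $B+\sum_i\log c_i$ is logarithmic along lines with degree $\nu-m$.*

*Proof.* Regard $c_i$ as a linear form on $\mathbb R^{n+1}$. Take $Q$ in the relative interior of the corresponding facet of $K$, and take $V\in\ker c_i$. Then $Q+tV\in\overline K$ for small $|t|$, so the integral in (4.9) stays bounded. Lemma 4.1 gives $Z(V)\ge w=Z(Q)\ge1$.

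Hence $\sigma_{x,d}$ has an atom of mass at least $1$ at each point $\lambda_i=\nabla c_i^Td/c_i(x)$. These points are distinct for generic $d$, and then $\sigma_{x,d}\ge\sum_i\delta_{\lambda_i}$. Weak continuity extends this inequality to every $d$. □

## 6. The inverse function and examples.

With the kernel $1/u$, no condition on the boundary remains in the plane. The barrier is the universal barrier of [17],
$$B(x)=\log\operatorname{area}\big((\mathcal C-x)^\circ\big), \tag{6.1}$$
where $^\circ$ denotes the polar body. It is self-concordant with parameter $2$ [15]. For polygons, the factorization (6.3) below is closely related to the hyperbolicity of the adjoint curve proved in [13].

THEOREM 6.1. *Let $\mathcal C\subset\mathbb R^2$ be bounded, and let $B$ be given by (6.1). For all $x\in\mathcal C$ and $d\neq0$, there is a measurable function $\xi:\Lambda\to[0,1]$ such that*
$$b(\alpha)=b(0)+\alpha b'(0)+\int_\Lambda\frac{\alpha^2}{1+\alpha\lambda}\,|\lambda|\,\big(1+\xi(\lambda)\big)\,d\lambda,\qquad\alpha\in I. \tag{6.2}$$
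*In particular, for $0\le\alpha<\bar\alpha$,*
$$b(\alpha)\le b(0)+\alpha b'(0)+\frac{b''(0)\,\alpha^2}{2(1-\alpha/\bar\alpha)}.$$

For $\lambda\ne0$, the kernel $\alpha^2/(1+\alpha\lambda)$ is a positive multiple of $1/(1+\alpha\lambda)$ plus an affine function. So (6.2) is a mixture of inverse functions.

*Proof.* The projective change of variable $a\mapsto a/(1-\alpha a^Td)$ gives
$$\exp b(\alpha)=\int_{(\mathcal C-x)^\circ}(1-\alpha a^Td)^{-3}\,da.$$
Under the uniform law on this planar convex body, $-a^Td$ has a concave density on $\Lambda=[\lambda_0,\lambda_1]$. Such a density is a mixture of triangular densities on $\Lambda$. Let $\Pi$ be the probability law of the apex.

For the triangular density with apex $\lambda$, direct integration shows that the mean of $t\mapsto(1+\alpha t)^{-3}$ is $[(1+\alpha\lambda_0)(1+\alpha\lambda)(1+\alpha\lambda_1)]^{-1}$. Therefore
$$b(\alpha)-b(0)=-\log(1+\alpha\lambda_0)-\log(1+\alpha\lambda_1)+\log\int\frac{d\Pi(\lambda)}{1+\alpha\lambda}. \tag{6.3}$$

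Let $S(z)=\int(z+\lambda)^{-1}d\Pi(\lambda)$. On the upper half-plane, $\arg S\in(-\pi,0)$. The function $\log(zS(z))$ is holomorphic off $-\Lambda$, vanishes at infinity, and has bounded imaginary part. At $z=-\lambda+i0$, this imaginary part equals $\pi\operatorname{sign}(\lambda)\,\xi(\lambda)$ with $0\le\xi\le1$.

Cauchy's formula at $z=1/\alpha$ shows that the last term of (6.3) equals
$$-\int_\Lambda\operatorname{sign}(\lambda)\,\xi(\lambda)\,\frac{\alpha}{1+\alpha\lambda}\,d\lambda.$$
The first two terms together equal the same integral with $\xi=1$. Subtracting the linear part gives (6.2). The majorant follows from $1+\alpha\lambda\ge1-\alpha/\bar\alpha$. □

This majorant is preserved by sums and by affine substitutions. It therefore covers any finite family of constraints that each confine two affine functions of $x$ to a bounded convex set.

Let $f(\alpha)=F(x+\alpha d)$, with $f'(0)<0$ and $\bar\alpha<\infty$. Suppose that $P$ has a tangent quadratic majorant of curvature $m_p\ge0$ on the line, and put $M=m_p+\mu b''(0)$. Then $f(0)+\alpha f'(0)+M\alpha^2/(2(1-\alpha/\bar\alpha))$ majorizes $f$ on $[0,\bar\alpha)$. Its minimizer is the closed-form stepsize
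$$\alpha=\bar\alpha\Big[1-\Big(1-\frac{2f'(0)}{M\bar\alpha}\Big)^{-1/2}\Big].$$

Table 6.1 shows that the three classes reach different sets.

| Feasible set | Finite type | Logarithmic along lines | Mixture of inverse functions |
|---|---|---|---|
| $x_1^2+x_2^2<1$ | yes | yes | yes |
| $x_1^2+x_2^2+x_1^4+x_2^4<1$ | no | yes | yes |
| $x_1^4+x_2^4<1$ | no | no | yes |

TABLE 6.1. *Existence of a self-concordant barrier in each class.*

Both quartics define smooth projective curves, so they are irreducible. Each therefore divides every polynomial that vanishes on the corresponding boundary. Both have nonreal roots on the first axis, so Theorem 3.1 gives the first column. The boundary of the second set has positive curvature, whereas that of the third has zero curvature at $(1,0)$, so Theorem 5.1 gives the second column. The last column is Theorem 6.1.

## Conclusion.

The hypothesis under which [2] builds its majorant holds exactly for hyperbolic barriers, completed by entropy and power terms of affine arguments. Its continuous version keeps the law of inertia and the long-step Hessian estimate. Among bounded sets with $C^\infty$ boundary, it provides a self-concordant barrier for exactly those of positive curvature. The kernel $1/u$ reaches every bounded convex set in the plane.

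The barrier of Theorem 5.1 is defined by integrals over the polar body, and its degree depends on high derivatives of the boundary. We give no useful bound on that degree and no efficient way to evaluate the barrier. We also do not decide which general nonsmooth sets have a barrier that is logarithmic along lines, and we do not treat the kernel $1/u$ for general sets with $n\ge3$.
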